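# The Value of Memory in Networks of Stochastic Evidence Accumulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network of coupled drift-diffusion models are usually ranked by the variance of their current state. On undirected graphs this is the ranking by information centrality. We ask how much a node gains by remembering its own past states, and how much memory the gain requires. For strongly connected balanced digraphs with known weights, the record of a node is equivalent to the pooled evidence of the network on a delayed clock. We compute the limiting delay, which we call the *lag*. On connected undirected weighted graphs with $n$ nodes, memory reduces the delay by a factor of up to $(\sqrt n+1)/2$, and the least central node can have the smallest lag by a factor of order $\sqrt n$. Our main result is that, on these graphs, the memory needed for a given relative accuracy is bounded independently of the network. One suitably tuned leaky integrator comes within a factor $5/4$ of the lag. For the best linear time-invariant filter of order $m$, the worst-case relative excess over all sizes and weights is $\Theta(e^{-\pi\sqrt{2m}})$. This fails for normal digraphs: on the unit-weight directed ring the lag is asymptotic to $n/2$, whereas the best filter of fixed order $m$ achieves $\Theta(n^{1+1/(2m+1)})$.

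## I. Introduction

The drift-diffusion model (DDM) owes its place in decision theory to the fact that its state is a scaled log-likelihood ratio [1]. An isolated accumulator can therefore forget its past without loss. This is no longer true once accumulators exchange evidence. The state of a unit then mixes evidence that has spread through the network with local noise that has not yet dispersed, and the past helps to tell the two apart.

Poulakakis, Scardovi and Leonard [2] classified the units of such a network by the variance of their current state. For normal Laplacians they proved that the resulting order is that of information centrality [3] in the symmetrized graph. The classification was extended to balanced digraphs in [4] and applied to threshold decisions in [5]. Related variance indices are used for leader selection [6] and switching networks [7]. In distributed detection, running consensus is known to be asymptotically optimal [8], and limits on general decentralized strategies are studied in [9]. Estimators of diffusive processes from remote measurements are analyzed graph-theoretically in [10].

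This paper keeps the dynamics of [2] and allows the decision at a node to depend on the past of that node's state. Two questions follow, which do not appear to have been asked. Does information centrality still identify the best nodes? And, given that the optimal filter has up to $n-1$ internal states, must a node's memory grow with the network?

The answer to the first question is no. On an undirected graph, information centrality measures the *mean*, over starting points, of the expected time a random walk takes to hit a node. With memory, the relevant quantity is the *standard deviation* of these times, up to an additive relaxation time. The answer to the second question is also no for undirected graphs. We determine, up to absolute constants, the worst-case loss of a linear time-invariant filter of each order $m\ge1$. For directed rings, no fixed order stays within a constant factor of the optimum.

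The tools have classical origins. Our formula for the lag is a relative of the logarithmic integrals of Yovits and Jackson [11] and Middleton [12]. Root-exponential rates go back to the rational approximation of $|x|$ by Newman [13] and Vyacheslavov [14]. We use Newman's lower-bound argument, the interpolation points of Ganelius [15], [16], and a rational Krylov estimate of the kind found in [17]. The new step is to control the *relative* loss with no assumption on the size, weights or spectral gap of the graph, and to match this bound by a family of graphs.

Section II describes the model and Section III introduces the lag. Section IV states and proves the main result. Section V treats common undirected graphs, Section VI treats the directed ring, and Section VII concludes.

## II. Model

### A. Coupled Accumulators

Let $\mathcal G$ be a strongly connected balanced weighted digraph on $v_1,\dots,v_n$, $n\ge2$. Its Laplacian satisfies $L\mathbf 1=L^{\rm T}\mathbf 1=0$. As in [2],
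$$dx=(\beta\mathbf 1-Lx)\,dt+\sigma\,dW,\qquad x(0)=0,\tag{1}$$
where $W$ is a standard Wiener process in $\mathbb R^n$. The drift $\beta$ is unknown, while $L$ and $\sigma$ are known. The *pooled evidence* $\bar x=\mathbf 1^{\rm T}x/n$ is a DDM with mean $\beta t$ and variance $\sigma^2t/n$. The certainty index of [2] is defined by
$$\frac1{\mu(v_k)}=\lim_{t\to\infty}\Big({\rm Var}\,x_k(t)-\frac{\sigma^2t}{n}\Big).$$

### B. Readouts with Finite Memory

The *record* of $v_k$ at time $t$ is the path $\{x_k(s):s\le t\}$. A *readout of order $m$* is a stable filter with unit static gain and real transfer function
$$H(s)=\prod_{j=1}^m\frac{1+b_js}{1+a_js},\qquad {\rm Re}\,a_j>0.$$
The lists $(a_j)$ and $(b_j)$ are each closed under conjugation. Common factors are allowed, so lower orders are included. The filter has $m$ internal states, starts at rest, and maps $x_k$ to an output $y$ that does not feed back into (1).

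Order zero gives $y=x_k$. The leaky integrator $T\dot y=x_k-y$ has order one. Time invariance expresses the requirement that the same device serve at every decision time.

### C. Notation and Basic Properties

Let $e_k$ be the $k$-th coordinate vector and $q=\sqrt n\,(e_k-\mathbf 1/n)$. For a time scale $\theta>0$, define the *profile* of $v_k$ and the *gain* of $H$ by
$$f(\theta)=\|(iI+\theta L^{\rm T})^{-1}q\|^2,\qquad G(\theta)=|H(i/\theta)|^2=\prod_{j=1}^m\frac{\theta^2+b_j^2}{\theta^2+a_j^2}.$$
If $\mathcal G$ is undirected, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $u^{(p)}$, then
$$f(\theta)=\sum_{p\ge2}\frac{c_p}{1+\lambda_p^2\theta^2},\qquad c_p=n\big(u_k^{(p)}\big)^2,\qquad\sum_{p\ge2}c_p=n-1.\tag{2}$$

Integrals without limits are over $(0,\infty)$. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line. We often use
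$$\frac1\pi\int\log\Big|1+\frac{a^2}{\theta^2}\Big|\,d\theta=|{\rm Re}\,a|,\qquad a\in\mathbb C.\tag{3}$$

**Lemma 1.** For every readout,
$$\tau_k(H):=\lim_{t\to\infty}\frac n{\sigma^2}{\rm Var}\big(y(t)-\bar x(t)\big)=\frac1\pi\int\Big(|1-H(i/\theta)|^2+Gf\Big)d\theta,\tag{4}$$
and, as $t\to\infty$,
$$\frac{(\mathbb E\,y(t))^2}{{\rm Var}\,y(t)}=\frac{n\beta^2}{\sigma^2}\big(t-\tau_k(H)\big)+o(1).\tag{5}$$

*Proof.* Let $\chi$ be the step response of $H$, and let $\kappa$ have Laplace transform $H(s)(sI+L^{\rm T})^{-1}q$. Both $1-\chi$ and $\kappa$ decay exponentially, $\kappa\perp\mathbf 1$, and
$$\int(1-\chi)\,dt=d:=\sum_j(a_j-b_j).$$
The random part of $y$ is the convolution of $\sigma\,dW$ with $\chi\mathbf 1/n+\kappa/\sqrt n$. Hence
$$\frac n{\sigma^2}{\rm Var}(y-\bar x)=\int_0^t\big((1-\chi)^2+\|\kappa\|^2\big),\qquad \frac n{\sigma^2}{\rm Var}\,y=\int_0^t\big(\chi^2+\|\kappa\|^2\big).\tag{6}$$
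Parseval's identity, with frequency $\omega=1/\theta$, gives (4). The second integral in (6) equals $t-2d+\tau_k(H)+o(1)$, and $\mathbb E\,y=\beta(t-d)+o(1)$. These give (5). ∎

By (5), the readout reaches the signal-to-noise ratio of the pooled evidence with delay $\tau_k(H)$. Let $\tau_k^{(m)}$ be the infimum of $\tau_k(H)$ over readouts of order $m$. Taking $H=1$ in (4) and (6) shows that
$$\tau_k^{(0)}=\frac1\pi\int f\,d\theta=\frac{n}{\sigma^2\mu(v_k)}.\tag{7}$$
The classification of [2] is thus the case $m=0$.

## III. Node Lag

We now allow arbitrary use of the record. Let $\tau_k(t)$ be $n/\sigma^2$ times the conditional variance of $\bar x(t)$ given the record of $v_k$. Since (1) is Gaussian, this quantity is deterministic and does not depend on $\beta$.

**Proposition 1.** Let $\mathcal G$ be strongly connected and balanced.

(i) The record of $v_k$ has a sufficient statistic $Z(t)$ for $\beta$. For every $\beta$, the process $Z$ has the law of $t\mapsto\bar x(t-\tau_k(t))$.

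(ii) As $t\to\infty$, $\tau_k(t)$ increases to
$$\tau_k:=\frac1\pi\int\log(1+f)\,d\theta.\tag{8}$$
Moreover $\tau_k=\min_H\tau_k(H)=\tau_k^{(n-1)}$.

We call $\tau_k$ the *lag* of $v_k$. By Proposition 1, any sequential test based on the pooled evidence can be run from the record of $v_k$, with the same error probabilities and a delay of at most $\tau_k$. The proof uses the following lemma, in which $\phi(r)=r-1-\log r\ge0$.

**Lemma 2.** With $\tau_k$ defined by (8), every readout satisfies
$$\tau_k(H)\ge\tau_k+\frac1\pi\int\phi\big(G(1+f)\big)\,d\theta.\tag{9}$$
Equality holds if ${\rm Re}\,b_j\ge0$ for all $j$.

*Proof.* The rational function $1-H(1/z)$ has its poles in the open left half-plane and equals $d/z+O(z^{-2})$ at infinity. Closing the imaginary axis to the right gives $\int{\rm Re}(1-H(i/\theta))\,d\theta=\pi d/2$. Since $|1-H|^2=G-1+2\,{\rm Re}(1-H)$, equation (4) becomes
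$$\pi\tau_k(H)=\int\big(G(1+f)-1\big)\,d\theta+\pi d.$$
By (3),
$$-\int\log G\,d\theta=\pi\sum_j\big({\rm Re}\,a_j-|{\rm Re}\,b_j|\big)\le\pi d,$$
with equality in the stated case. Substitute this, then add and subtract $\int\log(1+f)\,d\theta$. ∎

*Proof of Proposition 1.* (i) By Girsanov's theorem and $\mathbf 1^{\rm T}L=0$, the likelihood ratio of drift $\beta$ against drift $0$ for the whole network is $\exp\{n\sigma^{-2}(\beta\bar x(t)-\beta^2t/2)\}$. Let $Z(t)$ be the conditional mean of $\bar x(t)$ given the record, computed for drift $0$. Conditioning shows that the likelihood ratio of the record is
$$\exp\Big\{\frac n{\sigma^2}\Big(\beta Z(t)-\frac{\beta^2}2\big(t-\tau_k(t)\big)\Big)\Big\},$$
so $Z(t)$ is sufficient. For drift $0$, $Z$ is a centered Gaussian martingale with variance $\sigma^2(t-\tau_k(t))/n$, and so has the stated law. The two likelihood ratios have the same form, so the equality in law extends to all $\beta$.

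(ii) Take $\beta=0$ and let $U$ index the other nodes. The Kalman–Bucy filter [18, Ch. 10] gives $\tau_k(t)=\mathbf 1^{\rm T}P(t)\mathbf 1/n$, where
$$\dot P=I-L_{UU}P-PL_{UU}^{\rm T}-PL_{kU}^{\rm T}L_{kU}P,\qquad P(0)=0.\tag{10}$$
Here $-L_{UU}$ is Hurwitz and the process noise has full rank. Under these conditions $P(t)$ increases to the unique positive definite equilibrium of (10), and the filter with the limiting gain is stable and has the same limiting error covariance [19, Ch. 4].

This filter estimates $\bar x$ from $x_k$ through a proper transfer function with $n-1$ states. Its static gain is one, since otherwise the first integral in (6) would diverge. It is therefore a readout. No readout can outperform the conditional mean, so $\lim_t\tau_k(t)=\min_H\tau_k(H)=\tau_k^{(n-1)}$.

Finally, $1+f(1/\omega)$ is an even rational function of $\omega$. It is positive and finite on the extended real line and equals $1$ at $\omega=0$. Spectral factorization yields a readout with $G=1/(1+f)$ and ${\rm Re}\,b_j>0$. By Lemma 2, the minimum equals (8). ∎

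*Remark 1.* A unit might also record its neighbors. Part (i) and equation (10) hold for the joint record of any nonempty proper set $S$ of nodes, with $U=S^c$ and $L_{SU}$ in place of $L_{kU}$. For undirected graphs the equilibrium equation reads $(P^{-1}-L_{UU})^2=(L^2)_{UU}$, so the lag of $S$ is
$$\frac1n\mathbf 1^{\rm T}\Big(L_{UU}+\big((L^2)_{UU}\big)^{1/2}\Big)^{-1}\mathbf 1.$$
The rest of the paper concerns the record of a single node.

## IV. Node Lag as a Centrality Measure

Throughout this section $\mathcal G$ is connected and undirected, with arbitrary positive edge weights.

### A. Motivation

Take two groups of $r\ge2$ nodes and a hub, so that $n=2r+1$. Join the hub to every other node with weight $1$. Join nodes of the same group with weight $n$, and nodes of different groups with weight $1/(2r)$.

The profile of the hub is $(n-1)/(1+n^2\theta^2)$. For any other node, (2) has weight $n/(n-1)$ at the eigenvalue $2$, weight $1/(n-1)$ at the eigenvalue $n$, and the remaining weight at $nr+3/2$. The last two terms contribute $O(1/n)$ to (7) and (8). Using (3), we obtain the following values.

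| Node | Without memory, $\tau_k^{(0)}$ | With memory, $\tau_k$ |
|---|---|---|
| Hub | $(n-1)/(2n)$ | $(\sqrt n-1)/n$ |
| Any other | $1/4+O(1/n)$ | $(\sqrt2-1)/2+O(1/n)$ |

For large $n$ the hub is the least certain node, and hence the last by information centrality [2]. Yet its lag is the smallest, by a factor of order $\sqrt n$. Its deviation from $\bar x$ fluctuates quickly and can be averaged out, whereas the smaller deviations of the other nodes persist.

### B. Main Result: The Memory Needed to Attain the Lag

We first relate the lag to the position of the node. Consider the continuous-time random walk with generator $-L$, and let $h_j$ be its expected time to reach $v_k$ from $v_j$. Let $\bar h$ and $\Delta_k$ be the mean and standard deviation of $h_j$ for uniformly distributed $j$. Write $M^\#$ for the group inverse of a matrix $M$.

**Proposition 2.** On a connected undirected graph, $\tau_k^{(0)}=\bar h/2$ and
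$$\sqrt{\Delta_k^2+\lambda_2^{-2}}-\lambda_2^{-1}\le\tau_k\le\Delta_k.\tag{11}$$

*Proof.* We have $h_k=0$ and $Lh=\mathbf 1-ne_k$, so $h-\bar h\mathbf 1=-nL^\#e_k$. Hence $\bar h=\sum_pc_p/\lambda_p$ and $\Delta_k^2=\sum_pc_p/\lambda_p^2$. The first claim follows from (2) and (7). For the second, insert
$$\frac{\Delta_k^2}{\theta^2+\lambda_2^{-2}}\le f(\theta)\le\frac{\Delta_k^2}{\theta^2}$$
into (8) and use (3). ∎

Thus the lag is within one relaxation time $1/\lambda_2$ of $\Delta_k$. Since $\Delta_k^2=n[(L^2)^\#]_{kk}$, the associated metric is the biharmonic distance [20], whereas information centrality is built on effective resistance.

To measure the cost of limited memory, define
$$\varepsilon_m=\sup\Big(\frac{\tau_k^{(m)}}{\tau_k}-1\Big),$$
where the supremum is over all nodes of all finite connected undirected weighted graphs. The readout may be tuned to the graph and the node.

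**Theorem 1.** For every node $v_k$ of a connected undirected weighted graph on $n\ge2$ nodes, the following hold.

(i) Without memory,
$$\tau_k\le\tau_k^{(0)}\le\frac{\sqrt n+1}2\,\tau_k.$$
The upper bound is attained on the complete graph with equal weights.

(ii) With one leaky integrator,
$$\tau_k\le\tau_k^{(1)}\le\inf_{T>0}\frac12\Big(T+n\big[(L+TL^2)^\#\big]_{kk}\Big)\le\frac54\,\tau_k.\tag{12}$$

(iii) There are absolute constants $c,C>0$ such that, for all $m\ge1$,
$$c\,e^{-\pi\sqrt{2m}}\le\varepsilon_m\le C\,e^{-\pi\sqrt{2m}}.\tag{13}$$
The lower bound already holds for the centers of weighted stars.

*Remark 2.* By (13), the least order that guarantees a delay of at most $(1+\epsilon)\tau_k$ on every undirected network is
$$\frac{\log^2(1/\epsilon)}{2\pi^2}+O\big(\log(1/\epsilon)\big),\qquad\epsilon\to0.$$
By (i), if $v_k$ has at least the information centrality of $v_j$, then $\tau_k\le\frac12(\sqrt n+1)\tau_j$. The reversal in Section IV-A therefore has the largest possible order.

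### C. Proof of Main Result

Parts (i) and (ii) come from a single concavity estimate. Write $t_p=1/\lambda_p$.

**Lemma 3.** Let $y_p>0$ be such that the numbers $w_p=c_pt_p^2/(y_p^2+2t_py_p)$ sum to one. Then $\tau_k\ge\sum_pw_py_p$.

*Proof.* By (2),
$$1+f=\sum_pw_p\,\frac{\theta^2+(t_p+y_p)^2}{\theta^2+t_p^2}.$$
Apply concavity of the logarithm in (8), and then (3). ∎

*Proof of Theorem 1(i) and (ii).* The lower bounds by $\tau_k$ follow from Lemma 2. For (i), take $y_p=(\sqrt n-1)t_p$, so that $w_p=c_p/(n-1)$. Lemma 3 gives
$$\tau_k\ge\frac{\sum_pc_pt_p}{\sqrt n+1}=\frac{2\tau_k^{(0)}}{\sqrt n+1}.$$
Equality holds when all nonzero eigenvalues coincide.

For (ii), let $H(s)=1/(1+Ts)$. Evaluating (4) gives
$$\tau_k(H)=\frac T2+\frac12\sum_p\frac{c_pt_p^2}{t_p+T},$$
which is the expression minimized in (12). Take $y_p=\sqrt{T(t_p+T)}$. As $T$ runs over $(0,\infty)$, the sum $\sum_pw_p$ decreases continuously from $\infty$ to $0$. Choose $T$ so that it equals one. With $z_p=T/y_p$ we have $t_p/(t_p+T)=1-z_p^2$, and therefore
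$$\tau_k(H)=\sum_pw_py_p\,(1+z_p-z_p^2)\le\frac54\sum_pw_py_p\le\frac54\,\tau_k.\qquad∎$$

For the upper bound in (iii), we replace the profile by one with few terms.

**Lemma 4.** Let $\theta_1,\dots,\theta_r>0$, with repetitions allowed, and put $B(\theta)=\prod_j(\theta-\theta_j)/(\theta+\theta_j)$. There is a function
$$\tilde f(\theta)=\sum_{j=1}^r\frac{\tilde c_j}{1+\tilde\lambda_j^2\theta^2},\qquad\tilde c_j\ge0,\quad\tilde\lambda_j>0,$$
such that $0\le f-\tilde f\le4B^2f$ on $(0,\infty)$.

*Proof.* Let $A$ be $L^2$ restricted to $\mathbf 1^\perp$, and put $Q(\ell)=\prod_j(1+\theta_j^2\ell)$. Let the columns of $V$ be an orthonormal basis of
$$\mathcal K=\{p(A)Q(A)^{-1}q:\ p\text{ a real polynomial},\ \deg p<r\}.$$
Then $\tilde f=q^{\rm T}V(I+\theta^2V^{\rm T}AV)^{-1}V^{\rm T}q$ has the required form. With $M=I+\theta^2A$ we have $f=q^{\rm T}M^{-1}q$ and
$$f-\tilde f=\min_{w\in\mathcal K}\,(M^{-1}q-w)^{\rm T}M(M^{-1}q-w).\tag{14}$$
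If $\theta$ is one of the $\theta_j$, then $M^{-1}q\in\mathcal K$ and (14) vanishes.

Suppose it is not. The function $B(z)+1/B(z)$ is even, and equals $\rho(-1/z^2)$, where $Q\rho$ is a real polynomial of degree at most $r$. Since $|B|=1$ on the imaginary axis, $|\rho|\le2$ on $(0,\infty)$. Hence $R=\rho/\rho(-1/\theta^2)$ satisfies $|R|\le2|B(\theta)|$ there. The polynomial $Q(1-R)$ vanishes at $-1/\theta^2$, so $w=M^{-1}(I-R(A))q$ lies in $\mathcal K$. This choice bounds (14) by $q^{\rm T}R(A)^2M^{-1}q\le4B(\theta)^2f$. ∎

Most of the $\theta_j$ are supplied by a result of Ganelius [15], which we quote from [16, Thm. 4.2] with exponent $1/4$.

**Lemma 5 (Ganelius).** For every sufficiently large $N$ there are $\theta_1,\dots,\theta_N\in(0,1)$ such that
$$\theta^{1/4}\prod_{j=1}^N\Big|\frac{\theta-\theta_j}{\theta+\theta_j}\Big|\le Ce^{-\pi\sqrt N/2},\qquad0\le\theta\le1.$$

*Proof of the upper bound in (13).* By (ii) we may assume that $m$ is large. Put
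$$\Lambda=\pi\sqrt{2m},\qquad J=\lceil2\Lambda\rceil,\qquad\delta=2^{-J}.$$
Multiplying all weights by a constant divides all delays by that constant, so we may assume $\pi\tau_k=\Lambda$.

The function $g=f/(1+f)$ is decreasing, and $g\le\log(1+f)$. Hence $\int g\,d\theta\le\Lambda$ and $g(\theta)\le\Lambda/\theta$. The numbers $\gamma_j=2^jg(2^j)$ are at most $2\int_{2^{j-1}}^{2^j}g\,d\theta$, so their sum is at most $2\Lambda$.

*Step 1: the points.* Let $N=\lfloor(m-6\Lambda-4)/2\rfloor$, so that $2\pi\sqrt N=\Lambda-O(1)$. Apply Lemma 4 with

- the $N$ points of Lemma 5 and their reciprocals;
- the points $2^j$, $|j|\le J$, each repeated $\lceil\gamma_j\rceil\ge1$ times.

The second family adapts the construction to the graph. The total number of points is $r\le2N+2J+1+2\Lambda\le m-1$.

Every factor of $B$ has modulus at most $1$ on $(0,\infty)$. A factor belonging to $2^j$ has modulus at most $1/3$ on $[2^j,2^{j+1}]$. On that interval, for $-J\le j<J$, Lemma 5 therefore gives
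$$|B|\le\frac13,\qquad B^4\le C\,81^{-\gamma_j}\,2^{|j|}e^{-\Lambda}.\tag{15}$$

*Step 2: the readout.* Spectral factorization of $1+\tilde f$ gives a readout of order $r$ with gain $1/(1+\tilde f)$ and ${\rm Re}\,b_j>0$. Let $H$ be its product with $1/(1+\delta s)$. Then $H$ has order at most $m$, equality holds in (9), and $G(1+f)=\eta\varrho$, where
$$\eta=\frac{\theta^2}{\theta^2+\delta^2}\le1,\qquad\varrho=\frac{1+f}{1+\tilde f}\ge1.$$
Lemma 4 and $\tilde f\ge0$ give
$$1-1/\varrho\le g\min(1,4B^2).\tag{16}$$

We claim that $\eta\varrho\le2$ everywhere. On $[\delta,1/\delta]$ this follows from (15) and (16). For $\theta\ge1/\delta$ it follows from (16) and $g\le\Lambda\delta\le1/2$. For $\theta\le\delta$, note that $\theta^2(1+f)$ increases, $\tilde f$ decreases, and $\tilde f(\delta)=f(\delta)$. Thus $\varrho\le\delta^2/\theta^2\le1/\eta$.

*Step 3: the loss.* For $\eta\le1\le\varrho$,
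$$\phi(\eta\varrho)\le\phi(\eta)+\eta\phi(\varrho)\le\phi(\eta)+\eta\varrho\,(1-1/\varrho)^2,$$
where the last step uses $\log\varrho\ge1-1/\varrho$. Also $\int\phi(\eta)\,d\theta=\pi\delta/2$. Consequently
$$\pi\big(\tau_k(H)-\tau_k\big)\le\frac{\pi\delta}2+2\int g^2\min(1,16B^4)\,d\theta.$$

The ranges $\theta<\delta$ and $\theta>1/\delta$ contribute at most $\delta+\Lambda^2\delta\le Ce^{-\Lambda}$ to the last integral. Consider $[2^j,2^{j+1}]$. If $-J\le j<0$, then $g\le1$ and (15) bound its contribution by $Ce^{-\Lambda}$. If $0\le j<J$, then $g\le\gamma_j2^{-j}$ and (15) bound it by
$$C\gamma_j^2\,81^{-\gamma_j}e^{-\Lambda}\le Ce^{-\Lambda}.$$
There are $2J\le C\Lambda$ such intervals. Dividing by $\pi\tau_k=\Lambda$ gives $\tau_k(H)/\tau_k-1\le Ce^{-\Lambda}$. ∎

The lower bound needs a node whose noise is spread over many time scales. The following lemma is proved in Appendix A.

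**Lemma 6.** For $\Lambda\ge1$ and $0<\zeta<1$, there is a weighted star whose center satisfies $\tau_k^{(0)}<\log(4e^\Lambda/\zeta)$ and $|\theta f(\theta)-1|<\zeta$ on $\mathcal I=[e^{-\Lambda},e^\Lambda]$.

*Proof of the lower bound in (13).* Take this star with $\Lambda=\pi\sqrt{2m}$ and with $\zeta$ to be fixed below, depending only on $m$. Let $H$ be any readout of order $m$. Write $G=G_1/G_2$, with $G_1,G_2$ even and monic of degree $2m$, and put
$$F=\theta\Big(\frac1G-1\Big),\qquad\Gamma=\min\Big(1,\Big|\frac{F-1}{F+1}\Big|\Big),\qquad\psi=\phi\big(G(1+f)\big).$$

We first bound $\Gamma$ from below, following Newman [13]. The polynomial $D=\theta(G_2-G_1)-G_1$ has degree $2m$, and $(F-1)/(F+1)=-D(\theta)/D(-\theta)$. If $z_1,\dots,z_{2m}$ are its roots, then
$$\Gamma\ge\prod_j\Big|\frac{\theta-|z_j|}{\theta+|z_j|}\Big|.$$
Each factor is at most one, and $\int\log|(\theta-a)/(\theta+a)|\,d\theta/\theta=-\pi^2/2$ for $a>0$. Hence
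$$\int_{\mathcal I}\log\Gamma^2\,\frac{d\theta}\theta\ge-2m\pi^2=-\Lambda^2.\tag{17}$$

Next we bound $\Gamma$ from above. We have $\Gamma\le\min(1,|F-1|)$ and
$$F-1=(\theta f-1)+\theta(1+f)\Big(\frac1{G(1+f)}-1\Big).$$
On $\mathcal I$ we have $\theta(1+f)\le\theta+2$. Also $\min(1,|1/r-1|)^2\le C\phi(r)$ for all $r>0$. Therefore, almost everywhere on $\mathcal I$,
$$\Gamma^2\le2\zeta^2+C(\theta+2)^2\psi\le K\max(\theta,1/\theta)\,(\theta\psi+\zeta^2)$$
for an absolute constant $K\ge1$.

Take logarithms and average against the probability measure $d\theta/(2\Lambda\theta)$ on $\mathcal I$. By (17) and Jensen's inequality,
$$-\frac\Lambda2\le\log K+\frac\Lambda2+\log\Big(\frac1{2\Lambda}\int_{\mathcal I}\psi\,d\theta+\zeta^2\Big).$$
Choosing $\zeta^2=e^{-\Lambda}/(2K)$ gives $\int_{\mathcal I}\psi\,d\theta\ge\Lambda e^{-\Lambda}/K$. Lemma 2 now yields $\tau_k^{(m)}-\tau_k\ge c\Lambda e^{-\Lambda}$, while Lemma 6 yields $\tau_k\le\tau_k^{(0)}\le C\Lambda$. ∎

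## V. Classes of Undirected Graphs

All edges in this section have unit weight. In each example, one leaky integrator attains the lag within a factor $5/4$.

### A. Complete Graph and Star

A node of the complete graph and the center of the star both have profile $(n-1)/(1+n^2\theta^2)$. Memory lowers their delay from $(n-1)/(2n)$ to $(\sqrt n-1)/n$. The equivalence of these nodes observed in [2] thus persists at every order of memory.

For a leaf of the star, (2) has weight $n(n-2)/(n-1)$ at the eigenvalue $1$ and weight $1/(n-1)$ at the eigenvalue $n$. Hence $\tau_k^{(0)}\sim n/2$, whereas (11) gives $\tau_k\sim\sqrt n$.

### B. Vertex-Transitive Graphs

Here $\tau_k^{(0)}=\frac12\sum_{p\ge2}\lambda_p^{-1}$ and $\Delta_k^2=\sum_{p\ge2}\lambda_p^{-2}\ge\lambda_2^{-2}$. By (11),
$$(\sqrt2-1)\,\Delta_k\le\tau_k\le\Delta_k.$$

Peres, Sauerwald, Sousi and Stauffer [21, Thm. 1.5] studied the expected time until the paths of two independent copies of a chain intersect, from the worst starting states. For a transitive reversible lazy chain with non-unit eigenvalues $\nu_j$, they proved that it is of order $(\sum_j(1-\nu_j)^{-2})^{1/2}$. Applied to the lazy random walk, this shows that the lag is of the order of the intersection time divided by the degree.

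On a torus of fixed dimension $d$ and side $\ell$, with $n=\ell^d$, the eigenvalues are comparable to $|j|^2/\ell^2$ for $j\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d$. Summation gives the following orders.

| Dimension | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\tau_k^{(0)}$ | $n^2$ | $n\log n$ | $n$ | $n$ | $n$ |
| $\tau_k$ | $n^2$ | $n$ | $n^{2/3}$ | $\sqrt{n\log n}$ | $\sqrt n$ |

Memory moves the critical dimension from two to four.

## VI. An Example of a Directed Graph

The directed ring has a normal Laplacian, so its nodes have the same certainty as those of its symmetrization [2]. That undirected ring has lag of order $n^2$, by Section V-B. The directed ring has a much smaller lag, but needs a growing memory to exploit it.

**Theorem 2.** On the directed ring with $n$ nodes and unit weights, $\tau_k\sim n/2$ as $n\to\infty$. For each fixed $m\ge0$,
$$\tau_k^{(m)}=\Theta\big(n^{1+1/(2m+1)}\big),$$
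with constants depending only on $m$.

The proof is in Appendix B. Noise travels around the ring many times before it disperses, and this produces sharp peaks in the profile. A filter of fixed order can cancel only a few of them, and must suppress the others by slowing down. Undirected graphs have no such peaks, since (2) is monotone.

## VII. Conclusion

Information centrality ranks the nodes of an undirected network correctly when decisions use only the current state. When a node can use its own past, the appropriate index is the lag, and the two rankings can disagree by a factor of order $\sqrt n$. On undirected graphs, one leaky integrator attains the lag within a factor $5/4$, and the worst-case relative loss of $m$ linear time-invariant states is of order $e^{-\pi\sqrt{2m}}$. The directed ring shows that symmetry cannot be replaced by normality. The constants in (13) have not been optimized, and the exact value of $\varepsilon_1\le1/4$ remains open.

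## Appendix

### A. Proof of Lemma 6

Put $M=4e^\Lambda/\zeta$. For $\theta\in\mathcal I$,
$$0\le1-\frac{2\theta}\pi\int_{1/M}^M\frac{d\lambda}{1+\lambda^2\theta^2}\le\frac2\pi\Big(\frac\theta M+\frac1{M\theta}\Big)\le\frac\zeta\pi.$$
A sufficiently fine Riemann sum therefore gives a finite sum $f_0=\sum_pc_p/(1+\lambda_p^2\theta^2)$, with $c_p>0$ and distinct $\lambda_p>0$, such that
$$|\theta f_0-1|<\zeta\ \text{ on }\mathcal I,\qquad\frac12\sum_p\frac{c_p}{\lambda_p}<\log M.\tag{18}$$

Let $\Psi(z)=1+\sum_pc_pz/(z+\lambda_p)$. Then $1+f_0(\theta)={\rm Re}\,\Psi(i/\theta)$ and $\Psi'(0)=\sum_pc_p/\lambda_p$. On the real line $\Psi$ increases away from its poles. It has one simple zero between each pair of consecutive poles, and one between the largest pole and $0$. These are all its zeros, so
$$\frac1{\Psi(z)}=\nu_0+\sum_{j\ge1}\frac{\nu_j\alpha_j}{z+\alpha_j},\qquad\alpha_j>0,\quad\nu_j>0,\quad\sum_{j\ge0}\nu_j=1.$$

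For large $n$, form a star with center $v_k$ and $\lfloor\nu_jn\rfloor$ edges of weight $\alpha_j$ for each $j\ge1$. Give the remaining edges weight $n$. Put $\Psi_n(z)=nz[(zI+L)^{-1}]_{kk}$. A Schur complement gives
$$\frac1{\Psi_n(z)}=\frac1n\Big(1+\sum_e\frac{\alpha(e)}{z+\alpha(e)}\Big),$$
where $\alpha(e)$ is the weight of edge $e$. Hence $\Psi_n(i/\theta)\to\Psi(i/\theta)$ uniformly on $\mathcal I$, and $\Psi_n'(0)\to\Psi'(0)$.

By the spectral theorem, the center has $1+f={\rm Re}\,\Psi_n(i/\theta)$ and $\tau_k^{(0)}=\Psi_n'(0)/2$. The strict inequalities (18) therefore pass to the star for large $n$. ∎

### B. Proof of Theorem 2

*The lag.* The nonzero eigenvalues are $\lambda_j=1-e^{2\pi ij/n}$, $1\le j<n$, and their product is $n$. The entries of $(sI+L^{\rm T})^{-1}e_k$ are $(1+s)^\ell/((1+s)^n-1)$, $0\le\ell<n$. With $\omega=1/\theta$, it follows that
$$1+f=n\omega^2\|(i\omega I+L^{\rm T})^{-1}e_k\|^2=n\,\frac{(1+\omega^2)^n-1}{|(1+i\omega)^n-1|^2}=\prod_{j=1}^{n-1}\frac{\theta^2+\lambda_j^{-1}}{\theta^2+\lambda_j^{-2}}.$$
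Now $\lambda_j^{-1}=\frac12+i\vartheta_j$ with $\vartheta_j=\frac12\cot(\pi j/n)$. By (3), with principal square roots,
$$\tau_k=\sum_j\lambda_j^{-1/2}-\frac{n-1}2.$$
The sum divided by $n$ is a Riemann sum for the mean of $(1-z)^{-1/2}$ over the unit circle. This mean is $1$, and the sums converge because the singularity has a monotone integrable majorant. Thus $\tau_k\sim n/2$.

*Upper bound.* Expansion in Fourier eigenvectors gives
$$f(\theta)=\sum_{j=1}^{n-1}\frac{\vartheta_j^2+1/4}{(\theta-\vartheta_j)^2+1/4},\qquad\tau_k^{(0)}=\sum_j\Big(\vartheta_j^2+\frac14\Big)=\frac{n^2-1}{12}.\tag{19}$$
This settles $m=0$. Let $m\ge1$, and let $c_m,C_m$ denote positive constants depending only on $m$.

Since $|\vartheta_j|\le n/(2\pi)$, we have $f\le n^2/\theta^2$ for $\theta\ge n$. The readout $H=(1+Ts)^{-m}$ has $G\le\min(1,(\theta/T)^{2m})$, and the first term of (4) is proportional to $T$. Splitting the second term at $\theta=n$ gives
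$$\tau_k(H)\le C_mT+(n/T)^{2m}n^2+n.$$
Take $T=n^{1+1/(2m+1)}$.

*Lower bound.* Let $H$ be any readout of order $m$, and now put $T=\tau_k(H)$. For large $n$ we have $T\ge\tau_k\ge n/3$. The numerator and denominator of $G$ each have $2m$ complex roots, which we call its zeros and poles.

The points $\vartheta_j\sim n/(2\pi j)$, $1\le j\le2m+1$, are separated by distances of order $n$. One of them is therefore at distance at least $c_mn$ from every zero. On the unit interval centered at that point, (19) gives $f\ge c_mn^2$. Since $\int Gf\,d\theta\le\pi T$, this interval contains a point $\theta'$ with
$$G(\theta')\le C_mT/n^2.$$

Wherever $G<1/4$ we have $|1-H(i/\theta)|^2>1/4$. By (4), this set has measure at most $4\pi T$. The positive reals within distance $T$ of a pole have measure at most $4mT$. Hence some $\theta''\in(0,(13+4m)T)$ has $G(\theta'')\ge1/4$ and lies at distance at least $T$ from every pole.

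Since $|\theta''-\theta'|\le C_mT$, comparing the factors of $G$ one at a time gives
$$\frac{n^2}{C_mT}\le\frac{G(\theta'')}{G(\theta')}\le\Big(1+\frac{|\theta''-\theta'|}{c_mn}\Big)^{2m}\Big(1+\frac{|\theta''-\theta'|}T\Big)^{2m}\le C_m\Big(\frac Tn\Big)^{2m}.$$
Thus $T^{2m+1}\ge c_mn^{2m+2}$. ∎
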